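\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\mkvc{\textsc{max $k$-vertex cover}}
\def\sol{\mathrm{sol}}
\def\opt{\mathrm{opt}}
\def\val{\mathrm{val}}
\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\eps{\varepsilon}

\title{A 0.945-ratio algorithm for maximum $k$-vertex cover in bipartite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized polynomial-time algorithm for \mkvc{} in bipartite graphs whose expected
approximation ratio exceeds~0.945. The guarantee also holds when edges have weights and vertices
have costs bounded in total by a budget. The best established ratio was about~0.929, inherited from
general graphs. The algorithm rounds a semidefinite program, and its analysis can be checked by hand.
We also observe that, for unit costs, known ideas give a purely combinatorial algorithm of
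ratio~$8/9$.
\end{abstract}

\section{Introduction}\label{intro}

An instance of \mkvc{} consists of a graph on~$n$ vertices and an integer~$k$. One has to select~$k$
vertices so that as many edges as possible are \emph{covered}, that is, have a selected endpoint. In
the \emph{budgeted} version, edges have nonnegative weights, vertices have positive costs, and one
maximizes the covered weight subject to a bound on the total cost. The problem is \textbf{NP}-hard
already for bipartite graphs with unit weights and costs~\cite{AS14a,CMPS,JV}.

The greedy algorithm has ratio $1-1/e$~\cite{HP}, and linear programming gives~$3/4$~\cite{AgSv}.
In bipartite graphs, linear programming gives~$4/5$~\cite{AS14b} and then~$8/9$~\cite{CMPS}. The
latter ratio holds for the budgeted version and matches the integrality gap of the natural
relaxation. Bonnet, Escoffier, Paschos and Stamoulis~\cite{BEPS} asked how far one can go in
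bipartite graphs by combinatorial means. They obtained~0.821, through a computer assisted analysis
that relies on a local optimizer.

Semidefinite programming does better, even in general graphs. The rounding of Raghavendra and
Tan~\cite{RT}, which applies to every~$k$ thanks to a kernel of Manurangsi~\cite{Man}, has a ratio
numerically evaluated at about~0.929. Austrin and Stankovi\'c~\cite{AuSt} proved a numerically
matching hardness bound for general graphs under the Unique Games Conjecture, of which a proof has
recently been announced~\cite{UGT}. To our knowledge, no larger ratio has been established in the
literature for bipartite graphs.\footnote{The preprint~\cite{Pas} announces an approximation schema,
but its proof has a gap. Its inequality~(5) credits a partial solution with the whole coverage of
some optimal vertices that it omits, although their edges may be covered already. For example, give
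weight~$1/p$ to the edges of~$K_{p,3p}$, attach a pendant edge of weight~1 to each vertex of the
larger side, and let $k=2p$. Any~$2p$ vertices of the larger side are optimal and each covers
weight~2. Yet no vertex adds more than~1 to a partial solution containing the smaller side.}

\medskip
\noindent
\textbf{Our Contribution.} We prove that \emph{in bipartite graphs, \mkvc{} and its budgeted version
can be approximated in randomized polynomial time within expected ratio~0.945}
(Theorem~\ref{main}). In view of~\cite{AuSt}, bipartite graphs are therefore strictly easier to
approximate than general ones, assuming the Unique Games Conjecture and
$\mathbf{NP}\not\subseteq\mathbf{BPP}$.

We show that the rounding of~\cite{RT} loses at most~0.058 per unit of edge weight, and it loses
nothing on an edge with an integral endpoint. This additive bound becomes a ratio of~$1/1.058$ as soon
as one feasible set covers all the edges with two fractional endpoints. The new step is a
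decomposition of any fractional solution in a bipartite graph into pieces that have this property.
Every piece has the same cost as the original solution, and all pieces are rounded with the original
correlations.

This algorithm is not combinatorial, and its running time is a polynomial of very large degree. Among
purely combinatorial algorithms we only go from~0.821 to~$8/9$. That bound follows directly from a
method of Badanidiyuru, Dobzinski and Oren~\cite{BDO} combined with minimum cuts, and we include it
for comparison.

\section{Preliminaries}\label{prelim}

The algorithm proceeds in five steps:\\
\textbf{1.}~guess a constant number of optimal vertices, and keep a set of cheap candidates whose
total cost is a bounded multiple of the budget;\\
\textbf{2.}~compute a fractional solution in which most pairs of vertices are nearly uncorrelated;\\
\textbf{3.}~associate with it a threshold set~$T_\tau$ for each $\tau\in(0,1)$;\\
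\textbf{4.}~cut~$[0,1]$ into intervals over which the average cost of~$T_\tau$ equals the fractional
cost;\\
\textbf{5.}~build two solutions per interval and keep the best of all.

Let $B=(V_1,V_2,E)$ be the input graph, with $V=V_1\cup V_2$, edge weights $w_e\geq0$, vertex costs
$c_v>0$ and budget~$K$. For $S\subseteq V$, let~$c(S)$ be its cost and~$\delta(S)$ the weight that it
covers. The set~$S$ is \emph{feasible} if $c(S)\leq K$, and~$\opt$ is the largest value of a feasible
set. \mkvc{} is the case of unit costs and $K=k$. Throughout,
$$\gamma=0.058,\qquad \eps=10^{-5}.$$

\subsubsection{Trimming.}
The weights covered by single vertices of~$S$, and by no other vertex of~$S$, sum to at
most~$\delta(S)$. Hence some $v\in S$ satisfies
$\delta(S)-\delta(S\setminus\{v\})\leq c_v\,\delta(S)/c(S)$, and deleting it does not decrease the
value per unit of cost. Repeating this until the set is feasible produces the \emph{trimmed}
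set~$\widehat S$, with
\begin{equation}\label{trim0}
\delta(\widehat S)\geq \delta(S)\,c(\widehat S)/c(S).
\end{equation}
Call~$v$ \emph{cheap} if $c_v\leq\eps^{13}K$. If~$S$ is an infeasible set of cheap vertices, then
$c(\widehat S)>(1-\eps^{13})K\geq K/2$. So~(\ref{trim0}) gives, for every set~$S$ of cheap vertices,
$$\delta(S)-\delta(\widehat S)\leq 2\left(\max\{0,c(S)-K\}/K+\eps^{13}\right)\opt.$$
In particular, let~$Y$ be a random set of cheap vertices whose cost has mean at most $(1+\eps)K$ and
standard deviation at most~$R$. Then $\E\max\{0,c(Y)-K\}\leq\eps K+R$, and
\begin{equation}\label{trim}
\E\,\delta(\widehat Y)\geq \E\,\delta(Y)-(3\eps+2R/K)\,\opt.
\end{equation}

\subsubsection{Fractional solutions.}
A \emph{fractional solution} on a set $W\subseteq V$ consists of numbers $x_v\in(0,1)$ for $v\in W$
and~$z_{uv}$ for pairs of distinct vertices of~$W$, subject to two conditions. First, for each pair,
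$$p_{11}=z_{uv},\quad p_{10}=x_u-z_{uv},\quad p_{01}=x_v-z_{uv},\quad p_{00}=1-x_u-x_v+z_{uv}$$
are nonnegative. This \emph{table} is thus the joint law of two bits. Second, the matrix of
correlations
$$\rho_{uv}=\frac{z_{uv}-x_ux_v}{\sqrt{x_u(1-x_u)x_v(1-x_v)}},\qquad \rho_{vv}=1,$$
is positive semidefinite. For $v\notin W$ we put $x_v=z_{uv}=0$. The \emph{value}, \emph{cost} and
\emph{spread} of the solution are
$$\val=\sum_{uv\in E}w_{uv}(x_u+x_v-z_{uv}),\quad \kappa=\sum_{v\in W}c_vx_v,\quad
R=\frac12\Big(\sum_{u,v\in W}c_uc_v|\rho_{uv}|\Big)^{1/2}.$$

\subsubsection{Gaussian variables.}
Let~$\Phi$ be the standard normal distribution function, and let $g,g'$ be jointly normal standard
variables with correlation~$\rho$. For $x=\Phi(\alpha)$ and $y=\Phi(\beta)$, put
$\Gamma_\rho(x,y)=\Pr[g<\alpha,\ g'<\beta]$. We use two classical facts. Gebelein's
inequality~\cite{Geb} states that, for square-integrable~$f_1,f_2$,
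\begin{equation}\label{geb}
|\Cov(f_1(g),f_2(g'))|\leq|\rho|\sqrt{\Var f_1(g)\,\Var f_2(g')}.
\end{equation}
Plackett's identity~\cite{Pla} states that, for $|\rho|<1$,
\begin{equation}\label{pla}
\frac{\partial\Gamma_\rho(x,y)}{\partial\rho}=\frac1{2\pi\sqrt{1-\rho^2}}
\exp\left(-\frac{(\alpha+\beta)^2}{4(1+\rho)}-\frac{(\alpha-\beta)^2}{4(1-\rho)}\right).
\end{equation}
In particular, $\Gamma_\rho(x,y)$ increases with~$\rho$. The following estimate is proved in
Section~\ref{byhand}.

\begin{lemma}\label{gauss}
If two bits have means $x,y\in(0,1)$ and correlation~$\rho$, and are both equal to~1 with
probability~$z$, then $\Gamma_\rho(x,y)\leq z+\gamma$.
\end{lemma}

\section{Some easy approximation results}

\subsection{A purely combinatorial $8/9$-approximation}

The two solutions below are those used in~\cite{BDO} for monotone submodular functions given by a
demand oracle. In a bipartite graph, this oracle is a minimum cut computation.

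\begin{proposition}
In bipartite graphs with edge weights and unit costs, \mkvc{} can be deterministically approximated
within ratio~$8/9$ using at most~$n$ minimum cut computations and two trimmings.
\end{proposition}

\begin{proof}
Assume $k<n$. For $\lambda\geq0$, direct the edges from~$V_1$ to~$V_2$, with their weights as
capacities. Add arcs of capacity~$\lambda$ from a source to~$V_1$ and from~$V_2$ to a sink. The cut
whose source side contains exactly the vertices $(V_1\setminus S)\cup(V_2\cap S)$ of~$B$ has capacity
$\lambda|S|+\delta(V)-\delta(S)$. So a minimum cut maximizes $\delta(S)-\lambda|S|$.

We maintain two sets with $|S_1|\leq k<|S_2|$ whose points lie on the upper concave envelope of all
the points $(|S|,\delta(S))$, starting from~$\emptyset$ and~$V$. Let $\lambda\geq0$ be the slope of the
line through their points, and let~$S$ maximize $\delta(S)-\lambda|S|$. If the point of~$S$ is strictly
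above the line, then $|S_1|<|S|<|S_2|$ by concavity, and~$S$ replaces one of the two sets. After at
most~$n$ rounds, no point is above the line. Write $F_i=\delta(S_i)$, $\sigma=|S_1|/|S_2|$ and
$k=(1-p)|S_1|+p|S_2|$. Then $\opt\leq M:=(1-p)F_1+pF_2$.

The first solution adds to~$S_1$ the set $S_2\setminus S_1$, trimmed to $k-|S_1|$ vertices in
$B-S_1$. The second is~$\widehat S_2$. By~(\ref{trim0}), their values are at least
$F_1+p(1-\sigma)(F_2-F_1)$ and $(p+(1-p)\sigma)F_2$. Suppose that the better one has value
$M-\Lambda$ with $\Lambda>0$. With $A_1=F_2-F_1$ and $A_2=F_1-\sigma F_2$, we get
$\Lambda\leq p\sigma A_1$ and $\Lambda\leq(1-p)A_2$. Since $A_1+A_2=(1-\sigma)F_2$, the
Cauchy--Schwarz inequality yields
$$\frac M\Lambda\geq\frac{F_2}{\sigma A_1}+\frac{F_1}{A_2}
=1+F_2\left(\frac1{\sigma A_1}+\frac\sigma{A_2}\right)
\geq1+\frac{(1+\sigma)^2}{\sigma(1-\sigma)}\geq9.$$
The last inequality is $(1-3\sigma)^2\geq0$.\qed
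\end{proof}

\subsection{The case $c(W\cap V_1)\leq\kappa$}\label{easy}

Consider a fractional solution on~$W$ such that $S=W\cap V_1$ costs at most~$\kappa$. As in~\cite{RT},
draw a centered Gaussian vector $(g_v)_{v\in W}$ with covariance matrix~$(\rho_{uv})$, and let
$Y=\{v\in W:g_v<\Phi^{-1}(x_v)\}$. An edge~$uv$ with an endpoint outside~$W$ is covered by~$Y$ with
probability $x_u+x_v-z_{uv}$. For the other edges this probability is smaller by at most~$\gamma$, by
Lemma~\ref{gauss}, and all of them are covered by~$S$. Hence $\E\,\delta(Y)+\gamma\,\delta(S)\geq\val$.
One of the two sets therefore has expected value at least $\val/(1+\gamma)$, and both have expected
cost at most~$\kappa$. The next section extends this argument to all fractional solutions.

\section{A 0.945-approximation for the bipartite max $k$-vertex cover}\label{algo}

Call an instance \emph{reduced} if it comes with a set~$W$ of cheap vertices such that
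$c(W)\leq2K/\eps$. Let~$\opt_W$ be the largest value of a feasible subset of~$W$.

The algorithm, called \texttt{SPLIT\_AND\_ROUND}, runs through the reduced instances of
Lemma~\ref{reduce}, each of which comes with a preselected set~$P$. For each of them it runs through the
fractional solutions of Lemma~\ref{sdp}, and for each of these through the intervals~$I$ of
Section~\ref{split}. For every interval it builds two sets:\\
$\mathbf{SOL_1(I)}$, a threshold set taken at one end of~$I$;\\
$\mathbf{SOL_2(I)}$, a Gaussian rounding of the average of the threshold sets over~$I$.\\
Each set is trimmed in its reduced instance and added to~$P$ (if $W=\emptyset$, we just take~$P$). The
best resulting set is returned.

Sections~\ref{secred} and~\ref{secsdp} adapt known techniques. The new part of the argument is in
Sections~\ref{split} to~\ref{sol2}.

\subsection{Reducing the instance}\label{secred}

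We combine partial enumeration, as in~\cite{KMN}, with the kernel of~\cite{Man}.

\begin{lemma}\label{reduce}
One can list in polynomial time feasible sets~$P$, each with a set~$W$ that makes the instance $B-P$
with budget $K-c(P)$ reduced, so that $\delta(P)+\opt_W\geq(1-7\eps)\opt$ for some member of the list.
\end{lemma}

\begin{proof}
List all feasible sets~$P$ of at most~$\eps^{-14}$ vertices. For each, let~$\delta'$ denote coverage
in $B-P$ and let $K'=K-c(P)$. Sort the vertices of $B-P$ that are cheap for~$K'$ by nonincreasing
$\delta'(\{v\})/c_v$. Let~$W$ be the shortest prefix of cost at least~$K'/\eps$, or the whole sequence
if there is no such prefix. Then $c(W)\leq2K'/\eps$.

Fix an optimal set~$O$. If $|O|\leq\eps^{-14}$, take $P=O$. Otherwise order~$O$ greedily by marginal
coverage and let~$P$ consist of its first~$\eps^{-14}$ vertices. Every $v\in O\setminus P$ then has
$\delta'(\{v\})\leq\eps^{14}\opt$, and at most~$\eps^{-13}$ of these vertices are not cheap. So the
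set~$O'$ of cheap vertices of $O\setminus P$ satisfies $\delta(P)+\delta'(O')\geq(1-\eps)\opt$. If
$O'\subseteq W$, we are done.

Otherwise $c(W)\geq K'/\eps$, whence $p:=c(O'\setminus W)/c(W\setminus O')\leq\eps$. Form~$Y$ by
adding to $O'\cap W$ each vertex of $W\setminus O'$ independently with probability~$p$. The cost
of~$Y$ has mean at most~$K'$ and variance at most~$\eps^{13}K'^2$. Checking each edge separately gives
$$\E\,\delta'(Y)\geq(1-p)\Big(\delta'(O'\cap W)+p\sum_{v\in W\setminus O'}\delta'(\{v\})\Big).$$
By the sorting, $p\sum_{v\in W\setminus O'}\delta'(\{v\})\geq\sum_{v\in O'\setminus W}\delta'(\{v\})$.
Thus $\E\,\delta'(Y)\geq(1-\eps)\delta'(O')$. By~(\ref{trim}), trimming~$Y$ loses at most
$5\eps\,\opt$ in expectation.\qed
\end{proof}

\subsection{The fractional solutions}\label{secsdp}

We use the conditioning technique of~\cite{BRS,RT}.

\begin{lemma}\label{sdp}
Given a reduced instance with $W\neq\emptyset$, one can list in polynomial time fractional solutions
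on~$W$, all of cost at most $(1+\eps)K$, such that for some probability distribution on the list,
$$\E\,\val\geq(1-2\eps)\opt_W\qquad\text{and}\qquad\E\,R\leq\tfrac32\eps K.$$
\end{lemma}

\begin{proof}
Let $t=\eps^{-12}$. The unknowns of the relaxation are joint laws of bits $(X_v)_{v\in T}$, one for each
$T\subseteq W$ with $|T|\leq t+2$, which agree on intersections. Put $X_v=0$ for $v\in V\setminus W$,
and add a constant bit $X_0=1$. For each event~$\mathcal A$ that fixes the bits of a set~$T$ with
$|T|\leq t$, we require
$$\sum_{v\in W}c_v\Pr[\mathcal A,\,X_v=1]\leq K\Pr[\mathcal A],\qquad
\big(\Pr[\mathcal A,\,X_u=X_v=1]\big)_{u,v\in\{0\}\cup(W\setminus T)}\succeq0.$$
We maximize $\sum_{uv\in E}w_{uv}\Pr[X_u=1\text{ or }X_v=1]$. This is a semidefinite program of
polynomial size, with optimum at least~$\opt_W$. Independent bits of mean~$\eps/4$ satisfy all its
inequalities strictly, since their conditional expected cost is at most $K/2+t\eps^{13}K<K$. So the
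ellipsoid method finds an exactly feasible solution of value at least $(1-\eps)\opt_W$.

Each event~$\mathcal A$ as above of positive probability gives one member of the list. Condition
on~$\mathcal A$. The expected cost is then at most~$K$, and the covariance matrix, which we denote
by~$\Cov_{\mathcal A}$, is positive semidefinite. Next, replace each bit of~$W$ independently, with
probability~$\eps^2$, by a fair coin. Let~$x_v$ and~$z_{uv}$ describe the resulting laws of pairs. The
replacement multiplies off-diagonal covariances by $(1-\eps^2)^2$ and variances by at least this
factor, so we obtain a fractional solution. It multiplies the value by at least $1-\eps$ and raises
the cost by at most $\eps^2c(W)/2\leq\eps K$. It also makes every variance at least~$\eps^2/4$. Hence
$|\rho_{uv}|\leq4\eps^{-2}|\Cov_{\mathcal A}(X_u,X_v)|$ for $u\neq v$.

It remains to choose the distribution. Draw $u,v,v_1,\dots,v_t$ independently from~$W$, with
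probabilities proportional to the costs. Let~$\mathcal A_s$ fix $X_{v_1},\dots,X_{v_s}$ to values
drawn from their joint law, and let $\Psi_s=\E\,\Var(X_u\mid\mathcal A_s)\in[0,1/4]$. Conditioning on a
nonconstant bit~$X_v$ lowers the variance of~$X_u$ on average by
$\Cov(X_u,X_v)^2/\Var X_v\geq4\,\Cov(X_u,X_v)^2$. Therefore
$\Psi_s-\Psi_{s+1}\geq4\,\E\,\Cov_{\mathcal A_s}(X_u,X_v)^2$. For some $s<t$ it follows that
$$\E\,|\Cov_{\mathcal A_s}(X_u,X_v)|\leq1/(4\sqrt t)=\eps^6/4.$$
Take the distribution of this~$\mathcal A_s$. Conditioning preserves the value on average, which
proves the first claim. For the second,
$$4\,\E R^2\leq\sum_{v\in W}c_v^2+4\eps^{-2}c(W)^2\cdot\frac{\eps^6}4
\leq2\eps^{12}K^2+4\eps^2K^2\leq9\eps^2K^2.$$
\qed
\end{proof}

\subsection{Threshold sets and intervals}\label{split}

Fix a fractional solution on~$W$. Define the \emph{height} of a vertex by $h_u=x_u$ for $u\in V_1$
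and $h_v=1-x_v$ for $v\in V_2$. For $0<\tau<1$, let
$$T_\tau=\{u\in V_1:h_u>\tau\}\cup\{v\in V_2:h_v<\tau\}\subseteq W.$$
A vertex~$v$ belongs to~$T_\tau$ for a set of thresholds of measure~$x_v$. An edge~$uv$ with
$u\in V_1$ is uncovered exactly when $h_u\leq\tau\leq h_v$. So it is covered for a set of thresholds of
measure
\begin{equation}\label{lp}
\min\{1,x_u+x_v\}\geq x_u+x_v-z_{uv}.
\end{equation}
Consider the accumulated excess cost
$$Q(\tau)=\int_0^\tau\big(c(T_s)-\kappa\big)\,ds.$$
This function is continuous and piecewise linear, its breakpoints are among the heights, and
$Q(0)=Q(1)=0$. Cut~$[0,1]$ at every height where~$Q$ vanishes, and at every other point where~$Q$
changes sign. We obtain a family~$\mathcal I$ of~$O(n)$ intervals. Each $I=[a,b]\in\mathcal I$
satisfies
\begin{equation}\label{sign}
Q(a)=Q(b)=0,\qquad\text{and either $Q\leq0$ on~$I$ or $Q\geq0$ on~$I$.}
\end{equation}
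An edge is \emph{internal} to~$I$ if both its endpoints have their heights in the open
interval~$(a,b)$. Let~$E_I$ be the set of these edges and~$w(E_I)$ their weight. An edge is internal
to at most one interval.

\subsection{Solution $\mathbf{SOL_1(I)}$}\label{sol1}

If $Q\leq0$ on $I=[a,b]$, let~$S_I$ be the set~$T_\tau$ for~$\tau$ just above~$a$. Otherwise, let~$S_I$
be the set~$T_\tau$ for~$\tau$ just below~$b$.

\begin{lemma}\label{first}
We have $c(S_I)\leq\kappa$ and $\delta(S_I)\geq w(E_I)$.
\end{lemma}

\begin{proof}
By~(\ref{sign}), the slope $c(S_I)-\kappa$ of~$Q$ at the chosen end of~$I$ is nonpositive. In the
first case, $S_I$ contains all the vertices of~$V_1$ of height greater than~$a$. In the second, it
contains all the vertices of~$V_2$ of height less than~$b$. Either way, it contains an endpoint of each
edge of~$E_I$.\qed
\end{proof}

\subsection{Solution $\mathbf{SOL_2(I)}$}\label{sol2}

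Let~$x_v^I$ be the probability that $v\in T_\tau$ when~$\tau$ is uniform in~$I$. Draw a centered
Gaussian vector $(g_v)_{v\in W}$ whose covariance matrix is the \emph{original} matrix~$(\rho_{uv})$,
and put
$$Y_I=\{v\in W:g_v<\Phi^{-1}(x_v^I)\},$$
where $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=+\infty$. Since $Q(a)=Q(b)$, we have
$\E\,c(Y_I)=\kappa$. By~(\ref{geb}), the indicators of $u\in Y_I$ and $v\in Y_I$ have covariance at most
$|\rho_{uv}|/4$. So~$c(Y_I)$ has standard deviation at most~$R$.

The next lemma explains why the original correlations suit every interval.

\begin{lemma}\label{mono}
Take the table of two nonconstant bits, decrease~$p_{10}$ and~$p_{01}$, and normalize the sum to~1.
If the result is again the table of two nonconstant bits, then the correlation has not decreased.
\end{lemma}

\begin{proof}
The covariance is $p_{11}p_{00}-p_{10}p_{01}$, so the correlation equals
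$$\prod_{j\in\{10,01\}}\sqrt{\frac{p_{11}}{p_{11}+p_j}\cdot\frac{p_{00}}{p_{00}+p_j}}
\;-\prod_{j\in\{10,01\}}\sqrt{\frac{p_j}{p_{11}+p_j}\cdot\frac{p_j}{p_{00}+p_j}}.$$
This expression is invariant under scaling. The first product is nonincreasing in each~$p_j$, and the
second is nondecreasing.\qed
\end{proof}

\begin{lemma}\label{second}
We have $\sum_{I\in\mathcal I}|I|\,\big(\E\,\delta(Y_I)+\gamma\,w(E_I)\big)\geq\val$, where~$|I|$ is
the length of~$I$.
\end{lemma}

\begin{proof}
Fix an edge~$uv$ with $u\in V_1$, and let $C=\sum_I|I|\Pr[Y_I\text{ covers }uv]$.

If~$uv$ is not internal to~$I$, then one of its endpoints lies in all of the sets~$T_\tau$ with~$\tau$
in the interior of~$I$, or in none of them. Accordingly, it lies in~$Y_I$ always or never. So~$Y_I$
covers~$uv$ with the same probability as~$T_\tau$ does for a uniform $\tau\in I$. If~$uv$ is internal
to no interval, (\ref{lp}) therefore gives $C\geq x_u+x_v-z_{uv}$.

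Suppose now that~$uv$ is internal to $I=[a,b]$, and let $\ell=b-a$. Then
$$x':=x_u^I=\frac{x_u-a}\ell\qquad\text{and}\qquad y':=x_v^I=\frac{x_v-(1-b)}\ell$$
belong to~$(0,1)$. For $\tau<a$ the set~$T_\tau$ contains~$u$, and for $\tau>b$ it contains~$v$. The
other intervals thus contribute exactly $1-\ell$ to~$C$, and
\begin{equation}\label{edge}
C=1-\ell+\ell\big(x'+y'-\Gamma_{\rho_{uv}}(x',y')\big)=x_u+x_v-\ell\,\Gamma_{\rho_{uv}}(x',y').
\end{equation}
Let $z'=z_{uv}/\ell$. We claim that $\Gamma_{\rho_{uv}}(x',y')\leq z'+\gamma$. This is clear if
$z'\geq\min\{x',y'\}$. Otherwise, starting from the table of~$uv$, form
$$\frac1\ell\big(p_{11},\ p_{10}-a,\ p_{01}-(1-b),\ p_{00}\big)=(z',\ x'-z',\ y'-z',\ p_{00}/\ell).$$
Its entries are nonnegative and sum to~1, so it is the table of two bits with means~$x'$ and~$y'$. By
Lemma~\ref{mono}, their correlation~$\rho'$ is at least~$\rho_{uv}$. Lemma~\ref{gauss} then gives
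$$\Gamma_{\rho_{uv}}(x',y')\leq\Gamma_{\rho'}(x',y')\leq z'+\gamma,$$
as claimed. By~(\ref{edge}), $C+\gamma|I|\geq x_u+x_v-z_{uv}$. Multiplying by~$w_{uv}$ and summing over
all edges completes the proof.\qed
\end{proof}

\section{Results}

\begin{theorem}\label{main}
On bipartite graphs with nonnegative edge weights, positive vertex costs and a budget,
\texttt{SPLIT\_AND\_ROUND} runs in randomized polynomial time and always returns a feasible set. The
expected value of this set is at least $0.945\,\opt$. In particular, this ratio holds for \mkvc{} in
bipartite graphs, for every~$k$.
\end{theorem}

\begin{proof}
All lists have polynomial length, and feasibility is ensured by trimming. Consider the reduced instance
singled out by Lemma~\ref{reduce}. In this proof, $K$ is its budget and coverage is measured in $B-P$,
except for~$\delta(P)$ and~$\opt$, which refer to the input. The optimum of the reduced instance is at
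most~$\opt$, so~(\ref{trim}) remains valid. If $W=\emptyset$, then~$P$ already has the required value.
Otherwise let~$\sol$ be the largest value of a trimmed set built in this instance.

For each fractional solution in the list, Lemmas~\ref{first} and~\ref{second} give
$$\sum_{I\in\mathcal I}|I|\,\big(\E\,\delta(Y_I)+\gamma\,\delta(S_I)\big)\geq\val.$$
The lengths sum to~1, so one of the sets $Y_I$, $S_I$ has expected value at least $\val/(1+\gamma)$.
Its cost has mean at most $(1+\eps)K$ and standard deviation at most~$R$. By~(\ref{trim}),
$$\E\,\sol\geq\frac\val{1+\gamma}-(3\eps+2R/K)\,\opt.$$
Averaging over the distribution of Lemma~\ref{sdp} and using Lemma~\ref{reduce}, we obtain
\begin{align*}
\delta(P)+\E\,\sol&\geq\frac{1-2\eps}{1+\gamma}\big(\delta(P)+\opt_W\big)-6\eps\,\opt\\
&\geq\left(\frac1{1.058}-15\eps\right)\opt\geq0.94502\,\opt.
\end{align*}
The remaining margin absorbs the error made by sampling the Gaussian vectors with polynomially many
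bits of precision. For \mkvc{}, a set of fewer than~$k$ vertices is completed arbitrarily.\qed
\end{proof}

\noindent
\textit{Remark. The value of a run never exceeds~$\opt$. By the same margin, a run therefore reaches
$0.945\,\opt$ with probability bounded below by a positive constant, and repetitions make the failure
probability exponentially small. We do not claim that~0.945 is the best possible ratio.}

\section{An analysis by hand of the constant $\gamma$}\label{byhand}

We now prove Lemma~\ref{gauss}. Write $x=\Phi(\alpha)$, $y=\Phi(\beta)$ and
$s=\sqrt{x(1-x)y(1-y)}\leq1/4$, so that $z=xy+\rho s$. We must show that the loss
$L=\Gamma_\rho(x,y)-z$ is at most~$\gamma$.

\subsection{Easy cases}

If $\rho\geq0$, then $L\leq0$ by~(\ref{geb}). Assume therefore that $\rho=-r$ with $r>0$. If $r=1$,
the bits are complementary and $L=0$. If $r\leq9/41$, then $L\leq rs\leq9/164<\gamma$, because
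$\Gamma_\rho(x,y)\leq xy$.

Both $\Gamma_\rho(x,y)$ and~$z$ lie between $\max\{0,x+y-1\}$ and $\min\{x,y\}$. Hence
$L\leq\min\{x,y,1-x,1-y\}$. As $\Phi(-1.6)<0.055$, we may assume that $|\alpha|,|\beta|\leq1.6$.

For the remaining range $9/41<r<1$, put
$$q=\sqrt{\frac{1-r}{1+r}}\in(0,0.8),\qquad\psi=\arcsin r=\frac\pi2-2\arctan q\geq\frac\pi2-2q,$$
and let $U=(\alpha+\beta)^2/4$ and $D=(\alpha-\beta)^2/4$. Integrating~(\ref{pla}) from correlation~0
gives
\begin{equation}\label{loss}
L=rs-\frac1{2\pi}\int_0^\psi\exp\left(-\frac U{1-\sin\theta}-\frac D{1+\sin\theta}\right)d\theta.
\end{equation}

\subsection{Bounds on $s$ and $U$}

The quantity $H(\alpha)=4\Phi(\alpha)\Phi(-\alpha)$ is the probability that two independent standard
normal variables give a point outside the square $[-|\alpha|,|\alpha|]^2$. In polar coordinates,
$$H(\alpha)=\frac4\pi\int_0^{\pi/4}\exp\left(-\frac{\alpha^2}{2\cos^2\theta}\right)d\theta.$$
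It follows that $e^{0.6\alpha^2}H(\alpha)$ is a convex function of~$\alpha^2$. It equals~1 at
$\alpha=0$, and at $\alpha=1.6$ it is less than $4.7\cdot4\cdot0.055\cdot0.945<1$. So
$H(\alpha)\leq e^{-0.6\alpha^2}$ for $|\alpha|\leq1.6$. Since $\alpha^2+\beta^2=2(U+D)$, we get
\begin{equation}\label{bounds}
s=\tfrac14\sqrt{H(\alpha)H(\beta)}\leq\tfrac14e^{-0.6(U+D)}.
\end{equation}

The integral formula also shows that $H(\alpha)\leq e^{-\alpha^2/2}$ for every~$\alpha$. Hence the odd
function $G(\alpha)=\ln(\Phi(\alpha)/\Phi(-\alpha))$ has derivative
$4\Phi'(\alpha)/H(\alpha)\geq\sqrt{8/\pi}$. The conditions $p_{11}\geq0$ and $p_{00}\geq0$ read
$rs\leq xy$ and $rs\leq(1-x)(1-y)$. Together they say that $|G(\alpha)+G(\beta)|\leq2\ln(1/r)$. Thus
$$\sqrt{8/\pi}\;|\alpha+\beta|\leq|G(\alpha)-G(-\beta)|\leq2\ln(1/r).$$
Using $\ln(1/r)\leq r^{-1/2}-r^{1/2}$, we conclude that
\begin{equation}\label{boundU}
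U\leq\frac\pi8\cdot\frac{(1-r)^2}r=\frac{\pi q^4}{2(1-q^4)}.
\end{equation}

\subsection{Bounding the loss}

Multiply~(\ref{loss}) by $e^{0.6(U+D)}$. Apply~(\ref{bounds}) to the first term and the inequality
$e^{-\xi}\geq1-\xi$ to the integrand. Since
$$\int_0^\psi\frac{d\theta}{1-\sin\theta}=\frac1q-1\qquad\text{and}\qquad
\int_0^\psi\frac{d\theta}{1+\sin\theta}=1-q,$$
the result is
\begin{equation}\label{linear}
e^{0.6(U+D)}L\leq\frac r4-\frac\psi{2\pi}+\frac U{2\pi}\left(\frac1q-1-0.6\psi\right)
+\frac D{2\pi}\,(1-q-0.6\psi).
\end{equation}
We bound the two brackets using $\psi\geq\pi/2-2q$ and $q<0.8$. For the second,
$$1-q-0.6\psi\leq1-0.3\pi+0.2q<0.218<1.2\pi\gamma.$$
For the first, we have $1+0.3\pi+1.2\pi\gamma>2.16$, so
$$\frac1q-1-0.6\psi-1.2\pi\gamma\leq\frac1q+1.2q-2.16\leq0.16\,\frac{1-q^2}{q^2}.$$
After multiplication by~$q^2$, the last step follows from the identity
$$0.16-q+2q^2-1.2q^3=(q-0.38)^2(1.088-1.2q)+0.00016\,q+0.0028928,$$
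whose right-hand side is positive on~$[0,0.8]$. By~(\ref{boundU}),
$$\frac U{2\pi}\cdot0.16\,\frac{1-q^2}{q^2}\leq\frac{0.04\,q^2}{1+q^2}=0.02\,(1-r).$$
Substituting these bounds in~(\ref{linear}), with $r=\sin\psi$, gives
$$e^{0.6(U+D)}L\leq\left(0.02+0.23\sin\psi-\frac\psi{2\pi}\right)+0.6\,\gamma\,(U+D).$$
The bracket is concave in~$\psi$ on $[0,\pi/2]$ and is largest when $\cos\psi=1/(0.46\pi)$. At that
point $\sin\psi<0.722$ and $\psi>0.806$, so the bracket is less than
$0.02+0.16606-0.12827<\gamma$. Therefore
$$e^{0.6(U+D)}L\leq\gamma\,\big(1+0.6(U+D)\big)\leq\gamma\,e^{0.6(U+D)},$$
and $L\leq\gamma$. This proves Lemma~\ref{gauss}.\qed

\begin{thebibliography}{99}

\bibitem{AgSv} A.~A. Ageev and M.~Sviridenko. Approximation algorithms for maximum coverage and max cut
with given sizes of parts. In \emph{Proc. IPCO'99}, LNCS 1610, pages 17--30, 1999.

\bibitem{AS14a} N.~Apollonio and B.~Simeone. The maximum vertex coverage problem on bipartite graphs.
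\emph{Discrete Appl. Math.}, 165:37--48, 2014.

\bibitem{AS14b} N.~Apollonio and B.~Simeone. Improved approximation of maximum vertex coverage problem
on bipartite graphs. \emph{SIAM J. Discrete Math.}, 28(3), 2014.

\bibitem{AuSt} P.~Austrin and A.~Stankovi\'c. Global cardinality constraints make approximating some
Max-2-CSPs harder. In \emph{Proc. APPROX'19}, 2019. arXiv:1907.04165.

\bibitem{BDO} A.~Badanidiyuru, S.~Dobzinski, and S.~Oren. Optimization with demand oracles. In
\emph{Proc. EC'12}, 2012. arXiv:1107.2869.

\bibitem{BRS} B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming hierarchies
via global correlation. In \emph{Proc. FOCS'11}, 2011.

\bibitem{BEPS} E.~Bonnet, B.~Escoffier, V.~Th. Paschos, and G.~Stamoulis. A 0.821-ratio purely
combinatorial algorithm for maximum $k$-vertex cover in bipartite graphs. arXiv:1409.6952, 2014.

\bibitem{CMPS} B.~Caskurlu, V.~Mkrtchyan, O.~Parekh, and K.~Subramani. Partial vertex cover and
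budgeted maximum coverage in bipartite graphs. \emph{SIAM J. Discrete Math.}, 31(3):2172--2184, 2017.

\bibitem{Geb} H.~Gebelein. Das statistische Problem der Korrelation als Variations- und
Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.},
21:364--379, 1941.

\bibitem{HP} D.~S. Hochbaum and A.~Pathria. Analysis of the greedy approach in problems of maximum
$k$-coverage. \emph{Naval Research Logistics}, 45:615--627, 1998.

\bibitem{JV} G.~Joret and A.~Vetta. Reducing the rank of a matroid. arXiv:1211.4853, 2012.

\bibitem{KMN} S.~Khuller, A.~Moss, and J.~Naor. The budgeted maximum coverage problem.
\emph{Inform. Process. Lett.}, 70(1):39--45, 1999.

\bibitem{Man} P.~Manurangsi. A note on max $k$-vertex cover: faster FPT-AS, smaller approximate kernel
and improved approximation. In \emph{Proc. SOSA'19}, 2019. arXiv:1810.03792.

\bibitem{UGT} OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

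\bibitem{Pas} V.~Th. Paschos. A polynomial time approximation schema for maximum $k$-vertex cover in
bipartite graphs. arXiv:1909.08435, 2019.

\bibitem{Pla} R.~L. Plackett. A reduction formula for normal multivariate integrals.
\emph{Biometrika}, 41:351--360, 1954.

\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using
SDP hierarchies. In \emph{Proc. SODA'12}, 2012. arXiv:1110.1064.

\end{thebibliography}

\end{document}
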